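# A Short Proof of the Level Dichotomies for Egalitarian and Equitable Committee Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a committee sequence election, each of $n$ agents nominates at most one of $m$ candidates in each of $\tau$ levels, and each level elects at most $k$ candidates. Deltl, Fluschnik, and Bredereck showed that deciding whether an *egalitarian* sequence exists is NP-hard from two levels on, that the *equitable* problem is NP-hard from three levels on, and that both take polynomial time on fewer levels. We give a short proof of their full theorem, including its kernel lower bound (assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$) and its running-time lower bound (assuming the ETH). We use only standard facts about satisfiability. In particular, one counting argument replaces the two theorems on constrained bipartite vertex covers on which the original proof rests.

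## 1 Prologue

Suppose that a group takes several decisions and wants each member to get her way *at least* once. Now suppose that it wants each member to get her way *exactly* once. With two decisions, the second demand is far more rigid, because both electing and rejecting an option have immediate consequences.

**Example 1.** Three friends choose one dish for lunch and one for dinner. Their wishes are (pasta, curry), (pasta, soup), and (salad, soup). Serving pasta and then soup pleases everyone at least once. No menu pleases everyone exactly once. Electing pasta excludes soup and thus forces salad as a second lunch, while rejecting pasta forces both curry and soup.

Deltl, Fluschnik, and Bredereck [5] formalized such questions as follows.

**Egalitarian Committee Sequence Election (GCSE)**

**Input:** Agents $A$ with $|A|=n$, candidates $C$ with $|C|=m$, nominations $u_1,\dots,u_\tau\colon A\to C\cup\{\emptyset\}$, and $k,x,y\in\mathbb N_0$.

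**Question:** Are there committees $C_1,\dots,C_\tau\subseteq C$, each with at most $k$ members, such that

$$|\{a\in A: u_t(a)\in C_t\}|\ge x\quad\text{for every level }t,\tag{1}$$

$$|\{t: u_t(a)\in C_t\}|\ge y\quad\text{for every agent }a\,?\tag{2}$$

The quantities in (1) and (2) are the *scores* of the committee and of the agent. **Equitable Committee Sequence Election (QCSE)** demands equality in (2).

**Related Work.** The dichotomies are Theorem 1 of [5], and we know of no other proof of them. Böhm, Bredereck, and Fluschnik [1] later extended the egalitarian model to additive utilities.

On two levels, GCSE with $x=0$ and $y=1$ is essentially Constraint Bipartite Vertex Cover (CBVC), which asks for a vertex cover of a bipartite graph within a separate budget for each side. The proof in [5] imports the NP-hardness of CBVC from Kuo and Fuchs [8] and its kernel lower bound from Jansen [7]. The difficulty of the two-level lower bounds thus lies in those two papers.

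Our two-level construction is closest to Manurangsi's reduction from 3-SAT to Maximum Edge Biclique [9, Appendix B]. There, the vertices are assignments to two variables, adjacency means being consistent and violating no clause, and the analysis considers the literals used on either side of a biclique. We use a variant of the bipartite complement of that graph. Our point is that it accommodates clauses of length *four* with no additional vertices, which gives exactly the exponent needed for the kernel bound. Consistency graphs of partial assignments also appear in the work of Dell and Marx [3].

**Our Contributions.** We simplify each of the three nontrivial parts of the theorem.

- *GCSE on two levels.* A single reduction from 4-SAT proves both NP-hardness and the kernel bound. It needs no result on CBVC.
- *QCSE on two levels.* As in [5], we run a dynamic program over connected components. Treating $\emptyset$ as a vertex removes both auxiliary problems, both data reduction rules, and the case distinction on $y$.
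- *Three levels.* We keep the construction of [5] and replace its case analysis by one identity, which serves both problems.

Separately, Section 4 gives a brief proof of the fixed-parameter tractability for $k+\tau$ shown in [5], with a better running time.

## 2 Preliminaries and First Observations

A *compression* is a polynomial-time many-one reduction to an arbitrary language. Its *size* is the bit length of its output. Every problem kernel is a compression.

In $d$-SAT, we are given a formula with $N\ge1$ variables and $M$ nonempty clauses of at most $d$ literals each. By repeating literals, we write every clause as an ordered list of exactly $d$ literals. Besides the NP-hardness of $d$-SAT for $d\ge3$, we use two standard facts.

- **Fact A** (Dell and van Melkebeek [4]). Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, 4-SAT has no compression of size $O(N^{4-\varepsilon})$ for any $\varepsilon>0$.
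- **Fact B** (Impagliazzo, Paturi, and Zane [6]). Under the Exponential Time Hypothesis (ETH), 3-SAT has no algorithm with running time $2^{o(N+M)}\cdot\mathrm{poly}(N+M)$.

The appendix, which is optional, shows how the generic composition lemma can be used in place of Fact A.

**First Observations.** Let $L$ be the set of all $2N$ literals, and let $\bar p$ be the negation of $p\in L$. For $S\subseteq L$, put

$$S^*:=\{p\in L:\bar p\notin S\}.$$

Since negation pairs up the literals, we get the following.

**Observation 1.** *For every $S\subseteq L$, we have $|S^*|=2N-|S|$ and $S^{**}=S$. Moreover, $S=S^*$ if and only if $S$ contains exactly one literal of each variable.*

**Observation 2.** *GCSE and QCSE with one level can be decided in polynomial time.*

*Proof.* Discard all candidates that nobody nominates. It now suffices to test one committee. If $y\ge1$, all remaining candidates must be elected. If $y=0$, then QCSE allows only the empty committee, while for GCSE it is optimal to elect the most frequently nominated candidates, up to $k$ of them. ∎

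## 3 Dichotomies

**Theorem 1** ([5, Theorem 1]).

(i) *For $\tau=1$, both GCSE and QCSE are in P.*

(ii) *For $\tau=2$:*

- (a) *GCSE is NP-hard. If it has a problem kernel of size $O(m^{2-\varepsilon})$ for some $\varepsilon>0$, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*
- (b) *QCSE is in P.*

(iii) *For every $\tau\ge3$, both GCSE and QCSE are NP-hard, the latter even with $k\ge m$. Under the ETH, neither GCSE nor QCSE with $k\ge m$ can be solved in $2^{o(n+m)}\cdot\mathrm{poly}(n+m)$ time.*

Part (i) is Observation 2. Propositions 1, 2, and 3 give (iia), (iib), and (iii), respectively.

### 3.1 Tautologies Make Two Levels Hard for GCSE

**Proposition 1.** *GCSE with $\tau=2$, $x=0$, and $y=1$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it has no compression of size $O(m^{2-\varepsilon})$ for any $\varepsilon>0$.*

Every agent will be a clause of length four that nominates its two halves. To make the committees describe a truth assignment, it suffices to include the tautologies among the agents.

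**Construction 1.** Given a 4-SAT formula $\phi$, let

$$C:=\{(p,q)\in L\times L: q\ne\bar p\}.$$

A pair $((p,q),(r,s))\in C\times C$ is an agent if $p\vee q\vee r\vee s$ is a clause of $\phi$ or contains two opposite literals. She nominates $(p,q)$ in level 1 and $(r,s)$ in level 2. Set $k:=|C|-N^2$, $x:=0$, and $y:=1$. ⋄

*Proof of Proposition 1.* We show that $\phi$ is satisfiable if and only if the constructed instance has a solution.

($\Rightarrow$) Let $F$ be the set of the $N$ literals that are false under a satisfying assignment. Then $F\times F\subseteq C$. In both levels, elect the $k$ candidates outside $F\times F$. Every agent contains a true literal, so one of her nominees is elected.

($\Leftarrow$) Let $(C_1,C_2)$ be a solution, and let $D_t:=C\setminus C_t$. Then no agent lies in $D_1\times D_2$. Let $F_t$ be the set of literals occurring in the pairs of $D_t$. We have

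$$D_t\subseteq F_t\times F_t\quad\text{and}\quad |D_t|\ge N^2,\tag{3}$$

so $|F_t|\ge N$. If $\bar p\in F_1$ and $p\in F_2$ for some literal $p$, then $D_1\times D_2$ would contain a tautological agent. Hence $F_2\subseteq F_1^*$, and

$$N\le|F_2|\le|F_1^*|=2N-|F_1|\le N.$$

Thus $F_2=F_1^*$ and $|F_1|=|F_2|=N$. By (3), $D_t=F_t\times F_t$ for both $t$.

In particular, $F_1\times F_1\subseteq C$, so $F_1$ contains no two opposite literals. Having size $N$, it contains exactly one literal of each variable. Therefore $F_1=F_1^*=F_2$. Make exactly the literals in $F_1$ false. A violated clause of $\phi$ would be an agent in $D_1\times D_2$, so this assignment satisfies $\phi$.

The construction takes polynomial time, which proves NP-hardness. For the second claim, we may assume $\varepsilon<2$. Since $m\le4N^2$, a compression of size $O(m^{2-\varepsilon})$ would compress 4-SAT to size $O(N^{4-2\varepsilon})$, and Fact A applies. ∎

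*Remark 1.* Viewing the agents as edges between two copies of $C$ gives a CBVC instance with $2m$ vertices. So we have also reproved the two results on CBVC that [5] takes from [7, 8]. ◁

### 3.2 Propagation Keeps Two Levels Easy for QCSE

**Proposition 2.** *QCSE with $\tau=2$ can be decided in polynomial time.*

*Proof.* Form a multigraph on $\{1,2\}\times(C\cup\{\emptyset\})$ in which agent $a$ is an edge between $(1,u_1(a))$ and $(2,u_2(a))$. Encode two committees by the $0/1$-labeling $z$ with $z(t,c)=1$ if and only if $c\in C_t$. The committee pairs giving every agent score $y$ correspond precisely to the $0/1$-labelings with

$$z(1,\emptyset)=z(2,\emptyset)=0\quad\text{and}\quad z(v)+z(w)=y\ \text{ for every edge }vw.\tag{4}$$

These conditions constrain each connected component separately, and within a component one label determines all others. So each component has at most two labelings obeying (4). We find them by trying both labels at one vertex and propagating.

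To each such labeling assign the vector $(s_1,s_2,d_1,d_2)$, where $s_t$ counts the component's level-$t$ vertices labeled 1 and $d_t$ is their total degree. These are its contributions to the size and the score of $C_t$. Let $W_i$ be the possibly empty set of vectors of the $i$-th component, and compute

$$P_0:=\{(0,0,0,0)\},\qquad P_i:=\{v+w: v\in P_{i-1},\ w\in W_i\}.$$

Every $P_i$ lies in $\{0,\dots,m\}^2\times\{0,\dots,n\}^2$, so this takes polynomial time. A solution exists if and only if the last set contains a vector with $s_1,s_2\le k$ and $d_1,d_2\ge x$. ∎

### 3.3 An Odd Cycle Makes Three Levels Hard for Both

**Proposition 3.** *Fix $\tau\ge3$, $x=0$, and $y=1$. Then GCSE is NP-hard, and so is QCSE with $k=m$. Under the ETH, neither of the two can be solved in $2^{o(n+m)}\cdot\mathrm{poly}(n+m)$ time.*

As $x=0$, we may append levels in which nobody nominates. So let $\tau=3$. We write each agent as the triple of her nominations.

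**Construction 2** ([5]). Given a 3-SAT formula $\phi$, let $C:=L$. Each clause $p\vee q\vee r$ yields a *clause agent* $(p,q,r)$. Each $p\in L$ yields three *literal agents*

$$(p,\bar p,\emptyset),\qquad(\emptyset,p,\bar p),\qquad(\bar p,\emptyset,p).$$

Set $x:=0$ and $y:=1$. Set $k:=N$ for GCSE and $k:=m=2N$ for QCSE. ⋄

*Proof of Proposition 3.* Consider committees of size at most $k$, and read the levels modulo 3. In QCSE, the literal agents demand precisely that $C_t^*=C_{t+1}$ for all $t$. In GCSE, they demand $C_t^*\subseteq C_{t+1}$, which is the same condition because $|C_t^*|\ge N\ge|C_{t+1}|$. Going once around the three levels gives

$$C_1=C_1^{***}=C_1^*.$$

Hence, in both problems, the literal agents' demands hold if and only if $C_1=C_2=C_3$ is the set of true literals of some assignment. A clause agent's score is then her number of true literals, counted with repetition. Note also that $n+m=8N+M$.

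For GCSE, a solution thus exists if and only if $\phi$ is satisfiable.

For QCSE, a solution exists if and only if some assignment makes exactly one literal true in each clause. Here we first apply a folklore variant of Schaefer's reduction [10]. Replace each clause $p\vee q\vee r$ by

$$(\bar p\vee\alpha\vee\beta),\qquad(\beta\vee q\vee\gamma),\qquad(\gamma\vee\delta\vee\bar r),$$

using four fresh variables. Identify truth values with 0 and 1. Some $\alpha$ gives the first clause exactly one true literal if and only if $\beta\le p$. Some $\delta$ does so for the third if and only if $\gamma\le r$. The second requires $\beta+q+\gamma=1$. Such $\beta$ and $\gamma$ exist if and only if $p\vee q\vee r$ is true.

In both cases, we have reduced 3-SAT in polynomial time to an instance with $n+m=O(N+M)$. This proves NP-hardness, and Fact B gives the running-time bound. ∎

The proof of Theorem 1 is complete.

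## 4 Plain Branching Finds Few Small Committees

Theorem 3 of [5] solves both problems in $2^{k\tau^2}\cdot\mathrm{poly}(n+m+\tau)$ time by way of two generalized problems. The textbook search tree for Hitting Set (see [2]) does so directly and faster.

**Theorem 2.** *GCSE and QCSE can be solved in $\tau^{k\tau}\cdot\mathrm{poly}(n+m+\tau)$ time.*

*Proof.* Start with empty committees. While some agent has score below $y$, pick such an agent $a$. Branch over all levels $t$ with $u_t(a)\in C\setminus C_t$ and $|C_t|<k$, adding $u_t(a)$ to $C_t$. If there is no such level, abandon the branch. Any solution that extends the current committees also extends those of some child. The tree has depth at most $\min\{k,m\}\cdot\tau$ and at most $\tau^{k\tau}$ leaves.

Consider a leaf at which all agents have score at least $y$. For GCSE, it is optimal to fill the free seats of each level with the most frequently nominated remaining candidates, so we do this and test (1). For QCSE, adding a candidate nominated in that level would raise some agent's score above $y$, and adding any other candidate changes no score. So it suffices to test whether the current committees are a solution. ∎

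## 5 Epilogue

Both hardness proofs rest on the map $S\mapsto S^*$, whose fixed points are the truth assignments. With three levels, an odd cycle forces a fixed point. With two levels, counting pairs of literals forces one in the egalitarian problem. In the equitable problem, two levels leave at most two choices per component, which makes it tractable.

**Outlook.** Construction 1 has quadratically many candidates. This suits the kernel bound, but it does not rule out $2^{o(n+m)}$-time algorithms. Is there an equally simple reduction from 3-SAT to two-level GCSE with linearly many agents and candidates?

## Appendix: The Kernel Bound Without Fact A

The generic composition lemma of [4], in the form of [3, Lemma 2.1] with $d=2$, reads as follows. Suppose that the OR of $T$ instances of an NP-hard problem, each of size at most $s$, reduces in polynomial time to one instance of a problem $\Pi$ with parameter $\kappa\le T^{1/2+o(1)}\cdot\mathrm{poly}(s)$. Then $\Pi$ has no kernel of size $O(\kappa^{2-\varepsilon})$ for any $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

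We apply it using the grid arrangement of [3]. Take $T$ instances of 4-SAT, renamed to share a set of at most $s$ variables. Let $h:=\lceil T^{1/4}\rceil$. After repeating instances, index them as $\phi_{i_1,i_2,i_3,i_4}$ with $1\le i_j\le h$. For $1\le j\le4$, $1\le i\le h$, and every literal $p$, introduce variables $e_{j,i}$ and $z_{j,i,p}$. Let $\psi$ have the clauses

1. $e_{j,1}\vee\dots\vee e_{j,h}$ for all $j$;
2. $\bar e_{j,i}\vee\bar z_{j,i,p}\vee p$ for all $j,i,p$;
3. $z_{1,i_1,p_1}\vee\dots\vee z_{4,i_4,p_4}$ for each clause $p_1\vee\dots\vee p_4$ of each $\phi_{i_1,i_2,i_3,i_4}$.

Given an assignment satisfying $\psi$, choose for each $j$ an index $i_j$ with $e_{j,i_j}$ true. The clauses of types 2 and 3 show that $\phi_{i_1,i_2,i_3,i_4}$ is satisfied.

Conversely, take an assignment satisfying some $\phi_{i_1,i_2,i_3,i_4}$. Make $e_{j,i}$ true exactly when $i=i_j$, and give $z_{j,i,p}$ the value of $\bar e_{j,i}\vee p$. This satisfies types 1 and 2. A type-3 clause from the chosen formula holds because some $p_j$ is true. A type-3 clause from any other formula holds because that formula's index differs in some coordinate.

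Split the four clauses of type 1 into clauses of length at most three in the usual way, using $O(h)$ new variables. The result is a 4-SAT formula with $N=O(hs)$. Construction 1 turns it into a two-level GCSE instance with $m=O(\sqrt T\,s^2)$, so the lemma gives the kernel bound of Theorem 1(iia). ∎
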